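# Near-Optimality of the Vertex Test among LMI Relaxations of Large Robust LMI Problems on Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An affine symmetric $k\times k$ matrix function is positive semi-definite on a polytope iff this holds at its $V$ vertices, which is an LMI of order $kV$ in the coefficients. We ask whether a description of the polytope by $m$ inequalities can lead to a much smaller LMI, with arbitrary auxiliary variables. For large matrices the answer is negative for every full-dimensional polytope. Each exact reformulation has order $\Omega(kV/(m\log kV)^2)$ once $k$ exceeds a constant multiple of $(m\log kV)^2$. For larger but still polynomial $k$, the order remains at least $V$ even if one tolerates an error that is inverse polynomial in $m$ and in a condition number of the polytope. For the $n$-cube this gives the bound $2^n$. The proof converts an arbitrary relaxation into a matrix-valued sum-of-squares representation, whose size is then bounded by an entropy argument.

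## 1 Introduction

Many design problems in robust control contain a constraint

$$F(x)=F_0+x_1F_1+\cdots+x_nF_n\succeq0\quad\text{for all }x\in G,\tag{1}$$

where the symmetric $k\times k$ matrices $F_i$ depend affinely on the design variables and $G=\{x\in\mathbb R^n: g_1(x)\ge0,\ldots,g_m(x)\ge0\}$ is a polytope. It suffices to impose (1) at the $V$ vertices of $G$, but $V$ can be exponential in $m$. For $k=1$, LP duality replaces the vertex test by $m$ sign constraints. For general $k$, Scherer and Hol [18] used sum-of-squares (sos) matrices to construct asymptotically exact relaxations directly from $g_1,\ldots,g_m$. They also asked how these compare with relaxations of $v^TF(x)v\geq0$ that have higher degree in $v$. Behind both issues lies the question of whether *any* accurate relaxation can be much smaller than the vertex test.

Let $\mathcal A_k$ be the space of all affine symmetric $k\times k$ matrix functions. A *relaxation of order $N$* is a set

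$$\mathcal R=\{F\in\mathcal A_k:\ \text{there exists } z \text{ with } (F,z)\in\mathcal E,\ \mathcal L(F,z)\succeq0\}$$

all of whose members satisfy (1). Here $\mathcal E$ is an affine subspace and $\mathcal L$ is an affine map into the symmetric $N\times N$ matrices. Several LMIs are combined block-diagonally, while equations and auxiliary variables are not counted. We say that $\mathcal R$ has *accuracy* $\epsilon\in[0,1)$ if it contains every $F$ with $\epsilon I\prec F(x)\preceq I$ on $G$. Exact reformulations of (1), such as the vertex test of order $kV$, have accuracy zero.

The worst-case norm problem of [18] provides an example. Suppose that an LMI in $L\in\mathcal A_k$, a bound $\gamma$ and auxiliary variables overestimates $\sup_{x\in G}\|L(x)\|_{\rm op}$ by at most the factor $1+\epsilon$, for every $L$. If we substitute $L=I-F$ and add $\gamma\le1$, we obtain a relaxation of accuracy $\epsilon$.

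We prove that, for every full-dimensional polytope, each relaxation of accuracy zero satisfies

$$N=\Omega\left(\frac{kV}{m^2\log^2(kV)}\right)\quad\text{provided that}\quad k>(m+1)^2\lceil2\log (kV)\rceil^2 .$$

For simple polytopes $m^2$ can be replaced by $m$, which is best possible up to logarithms. We also prove that $N\ge V$ whenever $\epsilon\le(m\kappa)^{-C}$ and $k\ge Cm^8\log(m\kappa)$. Here $C$ is an absolute constant and $\kappa$ is the condition number defined below, which equals one for the cube.

Problem (1) is NP-hard on the cube [15], and tractable approximations were analyzed in [1]. The sos relaxation with constant multipliers is exact for all $k$ only on simplices [9]. Unconditional lower bounds on the size of semi-definite formulations are due to Lee, Raghavendra and Steurer [13], and were recently strengthened by Kothari and Lin [12] and by Pelleriti and Pokutta [16]. They concern particular combinatorial problems, and they apply to (1) on the cube because binary quadratic optimization is a special case. At best they have the form $2^{cn}$ with some constant $c>0$. We are not aware of an earlier bound for (1) that matches the vertex test up to polynomial factors, or of one that does so for every polytope.

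The argument has two parts. In Section 2 we show that any relaxation induces sos representations, for somewhat smaller matrices, whose squared terms are *linear* in $v$ and whose Gram matrices have order at most $N+1$. In Section 3 we construct, for every polytope, robust LMIs which force these Gram matrices to be large. Section 4 combines both parts and discusses consequences and sharpness.

**Notation.** We write $\langle A,B\rangle=\operatorname{tr}(A^*B)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Logarithms have base two. The polytope $G$ has non-empty interior, $X$ is its vertex set, and the affine functions $g_i$ are scaled such that $\max_Gg_i=1$. We put

$$\kappa=1/\min\{g_i(x):\ x\in X,\ 1\le i\le m,\ g_i(x)>0\}\ge1 .$$

Note that $2\le n+1\le m$ and $V=|X|\le2^m$. We call $G$ *simple* if exactly $n$ of the $g_i$ vanish at each vertex.

## 2 SOS representations induced by arbitrary relaxations

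A *$d\times r$ basis of size $\ell$* is a family of matrices $T(x,w)\in\mathbb C^{d\times r}$ that is linear in $w\in\mathbb R^\ell$ and arbitrary in $x\in X$. An identity $w^TF(x)w=\|T(x,w)R\|^2$ is an sos representation with Gram matrix $RR^T$ of order $r$. The relaxations in [18] have this form, with $T(x,w)$ composed of the diagonal blocks $\sqrt{g_i(x)}\,z_i(x)^T\otimes w^T$, where $g_0=1$ and the $z_i$ are monomial vectors.

**Theorem 1** *Let $\mathcal R\subset\mathcal A_k$ be a relaxation of order $N$ and accuracy $\epsilon$, and let $\ell\geq1$. Suppose that*

*(a) $\epsilon=\eta=0$ and $\ell=k-1$, or*

*(b) $0<\eta\le1$ and there is an integer $b\ge2$ such that, with $\Lambda=8\pi b\ell$,*

$$k\ge\ell(b+1),\qquad 2^b\ge V(N+1)^2(\Lambda^7/\eta^2)^{\ell+2},\qquad\epsilon\le\eta^4/\Lambda^{12}.\tag{2}$$

*Then there is a $d\times r$ basis $T$ of size $\ell$ with $r\le N+1$, where $d=r$ in case (a) and $d=\ell r$ in case (b), with the following property. For each $F\in\mathcal A_\ell$ with $0\preceq F\preceq I$ on $G$ there exists $R\in\mathbb R^{r\times r}$ such that*

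$$\Big|\,\|T(x,w)R\|-\sqrt{w^TF(x)w}\,\Big|\le\eta\|w\|\quad\text{for all }x\in X,\ w\in\mathbb R^\ell.\tag{3}$$

In case (a) we differentiate at a smooth point, an idea used by Scheiderer [17] and Fawzi [7] to prove that certain sets have no LMI representation. In case (b) smoothness has to be produced by averaging. Both cases start from the factorization theorem of [11], with a rescaling in the spirit of [3].

**Lemma 2** *There exist $r\le N+1$ and real positive semi-definite $r\times r$ matrices $A(F)$ and $B(x,v)$ such that $B(x,\cdot)$ is semi-algebraic and*

$$v^TF(x)v=\langle A(F),B(x,v)\rangle,\qquad\operatorname{tr}A(F)\le r,\qquad\operatorname{tr}B(x,v)\le\|v\|^2$$

*for all $x\in X$, $v\in\mathbb R^k$ and all $F\in\mathcal A_k$ with $\epsilon I\preceq F\preceq I$ on $G$.*

**Proof.** Choose a feasible value of $\mathcal L$ of maximal rank. By convexity its range $E$ contains the ranges of all feasible values. We add the equations that $\mathcal L$ vanishes on $E^\perp$ and compress $\mathcal L$ to $E$. This leaves $\mathcal R$ unchanged and makes the LMI strictly feasible.

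The affine function $(F,z)\mapsto v^TF(x)v$ is non-negative on the feasible set. By SDP duality there is $B\succeq0$ with $v^TF(x)v=\langle\operatorname{diag}(\mathcal L(F,z),1),B\rangle$ on $\mathcal E$. This is a semi-algebraic condition on $(v,B)$, so $B=B(x,v)$ can be chosen semi-algebraic in $v$ [5, Chapter 6]. For each $F$ with $\epsilon I\prec F\preceq I$ on $G$ fix a feasible $z$ and set $A(F)=\operatorname{diag}(\mathcal L(F,z),1)$.

Compress both families to the span of the ranges of the $A(F)$, and then to the span of the ranges of the resulting $B(x,v)$. The inner products do not change, and each family now has a positive definite finite sum. Hence the $A(F)$ are bounded, and the determinant attains a positive maximum on their closed convex hull. After a transformation $A\mapsto QAQ^T$, $B\mapsto Q^{-T}BQ^{-1}$ the maximizer is $I$. First-order optimality gives $\operatorname{tr}A(F)\le r$. Moreover $\operatorname{tr}B(x,v)\le\sup_F\langle A(F),B(x,v)\rangle\le\|v\|^2$.

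If only $\epsilon I\preceq F\preceq I$ holds, let $A(F)$ be an accumulation point of $A((1-1/j)F+I/j)$ for $j\to\infty$. ■

**Proof of Theorem 1 in case (a).** The finitely many maps $S(x,\cdot)=B(x,\cdot)^{1/2}$ are semi-algebraic. Hence they are all differentiable at some $v_0\neq0$ [5, Chapter 7]. Let the columns of $J$ be an orthonormal basis of $v_0^\perp$ and define

$$T(x,w)=\frac{d}{dt}S(x,v_0+tJw)\Big|_{t=0}.$$

Given $F$, put $R=A(JFJ^T)^{1/2}$. Then $\|S(x,v_0+tJw)R\|^2=t^2\,w^TF(x)w$ for all $t$. In particular $S(x,v_0)R=0$, and (3) follows if we divide by $t^2$ and let $t\to0$. ■

For case (b) let $\mathbb T=[-\frac12,\frac12)$ with addition modulo one, $P=[-\frac12,\frac12]^b$ and $U=[-\frac1{2b},\frac1{2b}]^b$. All integrals and $L^2$-norms refer to the uniform probability measures. For a matrix function $B$ on $\mathbb T\times P$ and $u\in U$ define

$$(\mathcal M_uB)(t)=\int_PB(t-u^Ty,y)\,dy,\qquad\psi(t)=\operatorname{col}(I,e^{2\pi it}I,\ldots,e^{2\pi i(4b)t}I),$$

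with identity matrices of matching size. The next lemma combines the familiar $L^2$-smoothing of Radon transforms with the matrix Fejér–Riesz theorem [6]. The latter states that a trigonometric matrix polynomial of degree at most $4b$ which is positive semi-definite on $\mathbb T$ equals $\psi^*C\psi$ for some $C\succeq0$.

**Lemma 3** *Let $B$ be a square integrable Borel function on $\mathbb T\times P$ with Hermitian positive semi-definite values of order $s$, and let $\theta=2^{2-b}$. There are Borel functions $C(u)\succeq0$ and $\rho(u)\ge0$ with $\|\rho\|_{L^2}\le\theta\|\operatorname{tr}B\|_{L^2}$ such that, almost everywhere,*

$$\psi(t)^*C(u)\psi(t)\succeq(\mathcal M_uB)(t),\qquad\operatorname{tr}C(u)=\int\operatorname{tr}B+s\rho(u).$$

*If $B$ depends measurably on further parameters, so do $C$ and $\rho$.*

**Proof.** Let $B_j(y)$ be the Fourier coefficients of $B(\cdot,y)$. Those of $\mathcal M_uB$ are $c_j(u)=\int_PB_j(y)e^{-2\pi iju^Ty}dy$. Plancherel's theorem on $\mathbb R^b$ yields

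$$\int_U\|c_j\|^2\le(b/|j|)^b\int_P\|B_j\|^2\quad\text{for }j\ne0 .$$

Set $\rho=\sum_{|j|>4b}\|c_j\|$. We have $\sum_{|j|>4b}(b/|j|)^b\le\frac{8b}{b-1}4^{-b}\le\theta^2$. The Cauchy–Schwarz inequality and Parseval's identity therefore give $\|\rho\|_{L^2}\le\theta\|B\|_{L^2}\le\theta\|\operatorname{tr}B\|_{L^2}$.

Almost everywhere we have

$$\rho(u)I+\sum_{|j|\le4b}c_j(u)e^{2\pi ijt}\succeq(\mathcal M_uB)(t)\succeq0 .$$

For almost all $u$ the left-hand side thus equals $\psi^*C(u)\psi$ with $C(u)\succeq0$. We take the solution of least norm, which is a semi-algebraic function of the coefficients. Since $\int\psi\psi^*=I$, integration over $t$ gives the trace formula. ■

**Proof of Theorem 1 in case (b).** Put $\delta=\eta^2/\Lambda^6$ and $s=r(4b+1)^\ell$. We only use the vectors

$$v=\operatorname{col}(t_1,y_1,\ldots,t_\ell,y_\ell,0)\quad\text{with }t_j\in\mathbb T,\ y_j\in P .$$

They satisfy $\|v\|^2\le\ell b/2$.

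Fix $x\in X$ and set $C_0=B(x,\cdot)$. For $j=1,\ldots,\ell$ obtain $C_j$ from $C_{j-1}$ by applying Lemma 3 in the variables $(t_j,y_j)$, with all others as parameters. Then $C_\ell$ only depends on $u=(u_1,\ldots,u_\ell)$. The operators $\mathcal M_{u_j}$ preserve the Loewner order and commute with congruences that only involve other variables. Hence

$$S(x,t):=C_\ell(u)^{1/2}\psi(t_\ell)\cdots\psi(t_1)\quad\text{and}\quad\bar B(x,t):=(\mathcal M_{u_\ell}\cdots\mathcal M_{u_1}C_0)(t)$$

satisfy $S^*S\succeq\bar B$ for almost all $(u,t)$. With integrals over all variables, Lemma 3 also gives

$$\|\operatorname{tr}C_j\|_{L^2}\le(1+s\theta)\|\operatorname{tr}C_{j-1}\|_{L^2},\qquad\int\operatorname{tr}C_j-\int\operatorname{tr}C_{j-1}\le s\theta\|\operatorname{tr}C_{j-1}\|_{L^2}.$$

By (2) we have $\ell s\theta\le1$, and therefore

$$\iint\operatorname{tr}(S^*S-\bar B)\,dt\,du=\int\operatorname{tr}C_\ell-\int\operatorname{tr}C_0\le((1+s\theta)^\ell-1)\frac{\ell b}2\le\ell^2bs\theta .$$

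Summing over $X$, we can fix one $u$ such that, for all $x\in X$,

$$\int\|S^*S-\bar B\|\,dt\le V\ell^2bs\theta\le\frac{Vr^2\Lambda^{\ell+2}2^{-b}}{2r}\le\frac{\delta^{\ell+2}}{2r}.\tag{4}$$

Let $T(x,w)$ be the derivative of $S(x,\cdot)$ at $t=0$ in the direction $w$. For fixed $x$ the ranges of these matrices span at most $\ell r$ dimensions. After an isometry we may thus assume that they have $\ell r$ rows.

It remains to verify (3). Define the $\ell\times k$ matrix $J$ by $(Jv)_j=t_j+u_j^Ty_j$, so that $JJ^T\preceq\frac54I$. Given $F$, Lemma 2 applies to $\tilde F=\frac12J^TFJ+\epsilon I$. Put $R=(2A(\tilde F))^{1/2}$ and, for fixed $x$,

$$h(t)=S(x,t)R,\qquad f(t)=\langle R^2,\bar B(x,t)\rangle .$$

Then $0\le f\le\ell b$ on $\mathbb T^\ell$. Since $|u_j^Ty_j|\le\frac14$, no reduction modulo one occurs in $\bar B(x,t)$ if $\|t\|_\infty<\frac14$. With $\epsilon\le\delta^2$ this shows

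$$0\le f(t)-t^TF(x)t\le\delta^2\ell b\quad\text{for }\|t\|_\infty<\tfrac14.\tag{5}$$

From (4) and $\operatorname{tr}R^2\le2r$ we get $\int|\,\|h\|^2-f\,|\le\delta^{\ell+2}$. Every cube of side $\delta$ therefore contains a point $t'$ with

$$\big|\,\|h(t')\|-\sqrt{f(t')}\,\big|\le\delta.\tag{6}$$

Let $H=\max\|h\|$. The trigonometric polynomial $h$ has degree at most $4b$ in each variable. By Bernstein's inequality its first and second derivatives along any $w$ with $\|w\|_\infty\le1$ are bounded by $\Lambda H$ and $\Lambda^2H$. If we apply (6) near a maximizer, we obtain $H\le\Lambda H\delta+\sqrt{\ell b}+\delta$, and hence $H\le\Lambda$.

For $\|t\|_\infty\le\frac18$ we apply (5) and (6) in the cube centered at $t$. This gives

$$\Big|\,\|h(t)\|-\sqrt{t^TF(x)t}\,\Big|\le\big(\Lambda^2/2+1+\sqrt{\ell b}+\sqrt\ell\,\big)\delta\le\Lambda^2\delta .$$

We use this for $t=0$ and for $t=\sqrt\delta\,w$ with $\|w\|=1$. By Taylor's formula the left-hand side of (3) is at most $(2\Lambda^2+\Lambda^3/2)\sqrt\delta\le\Lambda^3\sqrt\delta=\eta$. ■

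## 3 Robust LMIs without small SOS representations

Throughout this section $\nu=(m+1)^2$. If $G$ is simple we may take $\nu=2m+1$ instead.

**Theorem 4** *Let $p\ge2$, $M\ge1$ and $\ell\ge M\nu p^2$ be integers. There is a finite family of $F_\xi\in\mathcal A_\ell$, positive semi-definite on $G$, each with finitely many test pairs $(x,w)\in X\times\mathbb R^\ell$ satisfying $w^TF_\xi(x)w\ge2$, with the following property. Let $T$ be a $d\times r$ basis of size $\ell$ with $dMV\le2^p$. If for every $\xi$ there is a matrix $R_\xi$ with*

$$\tfrac12\,w^TF_\xi(x)w\le\|T(x,w)R_\xi\|^2\le2\,w^TF_\xi(x)w\tag{7}$$

*for all test pairs of $F_\xi$, then $r\ge2^{-26}MV$.*

*For $\nu=(m+1)^2$, the entries of $F_\xi$ on $G$ are bounded in modulus by $10p^2m^4\kappa$, and those of the test vectors by $m\kappa$.*

The all-ones matrix plus the identity is not a sum of positive semi-definite matrices with small support, that is, it has large factor width [2]. We conceal this matrix in $F_\xi$ behind random signs which depend on the vertex. For $s\in\{\pm1\}^m$ and $x\in X$ let

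$$\chi_s(x)=\prod_{\{i:\ g_i(x)>0\}}s_i .$$

The first lemma shows that a small affine matrix function can enforce multiplication by $\chi_s(x)$.

**Lemma 5** *For every $s$ there is a quadratic form $q_s(x;u,u',z)$ in $(u,u',z)\in\mathbb R\times\mathbb R\times\mathbb R^{\nu-1}$, with coefficients affine in $x$, such that for each $x\in X$*

$$q_s(x;u,u',z)\ge(u'-\chi_s(x)u)^2,\qquad q_s(x;1,\chi_s(x),z_s(x))=0\ \text{ for some }z_s(x).$$

*For $\nu=(m+1)^2$, the entries of the matrix of $q_s$ on $G$ are bounded in modulus by $10m^4\kappa$, and those of $z_s(x)$ by $m\kappa$.*

**Proof.** Let the vertices $x^0,\ldots,x^n$ span a simplex of maximal volume. For an affine function $h$ put $|h|_*^2=(n+1)\sum_lh(x^l)^2$. By Cramer's rule every vertex has barycentric coordinates in $[-1,1]$, so that $\max_Gh^2\le|h|_*^2\le m^2\max_Gh^2$.

The vector $z$ consists of $a_i,a_i',\lambda_{ij}$ for $i,j=1,\ldots,m$. Abbreviate $o_0=u$ and $o_i=a_i+s_ia_i'$, and define

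$$\pi_i=\kappa g_i(x)a_i^2+\sum_{j\ne i}g_j(x)\lambda_{ij}^2+\Big|a_i'-\sum_{j=1}^m\lambda_{ij}g_j\Big|_*^2,$$

$$q_s=5m^2\Big((u'-o_m)^2+\sum_{i=1}^m\big[(a_i+a_i'-o_{i-1})^2+\pi_i\big]\Big).$$

The last term of $\pi_i$ does not depend on $x$, so $q_s$ is affine in $x$. On $G$ it is positive semi-definite with diagonal entries at most $5m^2(2+\kappa+m^2)\le10m^4\kappa$, which bounds all entries.

Fix $x\in X$. If $g_i(x)>0$ then $a_i^2\le\pi_i$, and hence $|o_i-s_i(a_i+a_i')|\le2\sqrt{\pi_i}$. If $g_i(x)=0$, we evaluate $a_i'-\sum_j\lambda_{ij}g_j$ at $x$ and use the Cauchy–Schwarz inequality to get $(a_i')^2\le m\pi_i$. In this case $|o_i-(a_i+a_i')|\le2\sqrt{m\pi_i}$. Telescoping leads to

$$|u'-\chi_s(x)u|\le|u'-o_m|+\sum_{i=1}^m\big(|a_i+a_i'-o_{i-1}|+2\sqrt{m\pi_i}\big).$$

Since $m+1+4m^2\le5m^2$, the right-hand side is at most $\sqrt{q_s}$.

To construct $z_s(x)$, let $Z=\{j:g_j(x)=0\}$. For $i\notin Z$ consider

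$$h=\kappa\sum_{j\in Z}g_j+g_i/g_i(x)-1 .$$

This function vanishes at $x$. It is non-negative at any other vertex, since some $g_j$ with $j\in Z$ is at least $1/\kappa$ there. LP duality gives $h=\sum_{j\in Z}c_jg_j$ with $c_j\ge0$, and $c_j\le\max_Gh\le m\kappa$. Therefore

$$1=g_i/g_i(x)+\sum_{j\in Z}(\kappa-c_j)g_j.\tag{8}$$

Starting from $o_0=1$ we proceed recursively. For $i\in Z$ take $a_i=o_{i-1}$, $a_i'=0$ and $\lambda_{ij}=0$. For $i\notin Z$ take $a_i=0$ and $a_i'=o_{i-1}$, and let $\lambda_{ij}$ be $a_i'$ times the coefficient of $g_j$ in (8). Then $o_m=\chi_s(x)$ and all terms of $q_s$ vanish.

Now let $G$ be simple and $z=(\lambda,\lambda')\in\mathbb R^{2m}$. With $\sigma=s_1\cdots s_m$ consider the linear equations

$$\sum_j\lambda_j=u,\qquad\sum_j\lambda_j'=\sigma u',\qquad\sum_j\lambda_j(s_jj)^n=\sum_j\lambda_j'j^n,$$

$$\sum_j\lambda_j(s_jj)^l=\sum_j\lambda_j'j^l=0\quad\text{for }0<l<n .$$

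Let $q$ be the sum of their squared residuals and of $\sum_jg_j(x)(\lambda_j^2+(\lambda_j')^2)$. At a vertex, $q=0$ forces $\lambda$ and $\lambda'$ to be supported on the $n$-element set $Z$.

For distinct nodes $t_j$, $j\in Z$, the moments $\sum_{j\in Z}\lambda_jt_j^l$ with $0\le l<n$ can be prescribed freely. If they vanish for $0<l<n$, expanding $\sum_{j\in Z}\lambda_j\prod_{i\in Z}(t_j-t_i)=0$ gives

$$\sum_{j\in Z}\lambda_jt_j^n=(-1)^{n+1}\prod_{i\in Z}t_i\ \sum_{j\in Z}\lambda_j .$$

We apply this with $t_j=s_jj$ and with $t_j=j$. It shows that $q=0$ is solvable for $z$ iff $\sigma u'=u\prod_{j\in Z}s_j$, which means $u'=\chi_s(x)u$. The linear form $u'-\chi_s(x)u$ thus vanishes on the kernel of the positive semi-definite form $q$. Since $X$ is finite, a large multiple of $q$ has the required properties. ■

Let us now construct $F_\xi$. Put $\Omega=X\times\{1,\ldots,M\}$ and let $\Gamma=\{\pm1\}^m\times\{\pm1\}^M$, a group under componentwise multiplication. For $\gamma=(s,\tau)\in\Gamma$ and $\omega=(x,\mu)\in\Omega$ set $\chi_\gamma(\omega)=\tau_\mu\chi_s(x)$. Different vertices have different sets of active constraints. For uniformly distributed $\gamma$ this implies

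$$\mathbb E\,\chi_\gamma(\omega)\chi_\gamma(\omega')=0\quad\text{if }\omega\ne\omega'.\tag{9}$$

The index $\xi$ runs through all symmetric arrays $\xi_{\alpha\beta}=\xi_{\beta\alpha}\in\Gamma$ with $\alpha,\beta=1,\ldots,p$. We write $\chi_{\alpha\beta}$ for $\chi_{\xi_{\alpha\beta}}(\omega)$. The matrix $F_\xi$ has $M$ diagonal blocks and is padded with zeros. Block $\mu$ represents the form

$$2\sum_\alpha u_\alpha^2+\sum_{\alpha\ne\beta}u_{\alpha\beta}u_{\beta\alpha}+p\sum_{\alpha\ne\beta}q_s(x;u_\alpha,\tau_\mu u_{\alpha\beta},z_{\alpha\beta}),\tag{10}$$

where the sums run over ordered pairs and $(s,\tau)=\xi_{\alpha\alpha}\xi_{\alpha\beta}$ in each term of the last sum. The variables are $u_\alpha$, $u_{\alpha\beta}$ and $z_{\alpha\beta}$, and their number is $p+p(p-1)\nu\le\nu p^2$.

To check positivity at $\omega=(x,\mu)$, put $y_\alpha=\chi_{\alpha\alpha}u_\alpha$ and $e_{\alpha\beta}=u_{\alpha\beta}-\chi_{\alpha\beta}y_\alpha$. By Lemma 5, the form (10) is at least

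$$\Big(\sum_\alpha y_\alpha\Big)^2+\sum_\alpha y_\alpha^2+\sum_{\alpha\ne\beta}\big(2\chi_{\alpha\beta}y_\alpha e_{\beta\alpha}+e_{\alpha\beta}e_{\beta\alpha}+p\,e_{\alpha\beta}^2\big).$$

This is non-negative because $2|y_\alpha e_{\beta\alpha}|\le y_\alpha^2/(p-1)+(p-1)e_{\beta\alpha}^2$ and $\sum e_{\alpha\beta}e_{\beta\alpha}\ge-\sum e_{\alpha\beta}^2$. Hence $F_\xi\succeq0$ on $X$, and thus on $G$.

For each $\alpha$ let $w_\alpha(\omega;\xi)$ be the vector whose entries in block $\mu$ include

$$u_\alpha=\chi_{\alpha\alpha},\qquad u_{\alpha\beta}=\chi_{\alpha\beta},\qquad z_{\alpha\beta}=\chi_{\alpha\alpha}z_s(x)\qquad(\beta\ne\alpha),$$

with $s$ as in (10), and whose other entries are zero. Put $w_0=w_1+\cdots+w_p$. The test pairs are $(x,w_\alpha(\omega;\xi))$ for $\omega\in\Omega$ and $\alpha=0,\ldots,p$. All terms $q_s$ vanish on these vectors, so that

$$w_0^TF_\xi(x)w_0=p^2+p,\qquad w_\alpha^TF_\xi(x)w_\alpha=2\quad(\alpha\ge1).\tag{11}$$

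The bounds on the entries in Theorem 4 follow from Lemma 5. For $\alpha\geq1$ the vector $w_\alpha$ depends on $\xi$ only through row $\alpha$. If $\gamma\xi$ denotes the array with all entries multiplied by $\gamma\in\Gamma$, then

$$w_\alpha(\omega;\gamma\xi)=\chi_\gamma(\omega)\,w_\alpha(\omega;\xi).\tag{12}$$

The rows of a random array $\xi$ are not independent, but each independent entry belongs to at most two of them. The following lemma exploits this. It combines the Shearer-type argument for read-$k$ families [10] with Nayak's argument for quantum random access codes [14]. A *density matrix* is a positive semi-definite matrix of trace one.

**Lemma 6** *Let $\xi=(\xi_1,\ldots,\xi_h)$ have independent components, each uniformly distributed on a finite set. Let $E_1,\ldots,E_p\subset\{1,\ldots,h\}$ cover each index at most twice. Let $\rho(\xi)$ be density matrices of order $K$, and let $\Pi_\alpha(\xi)$ be orthogonal projections that only depend on the components in $E_\alpha$. If $\delta>0$ and $\langle\mathbb E\,\Pi_\alpha,\mathbb E\,\rho\rangle\le\delta$ for all $\alpha$, then*

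$$\log(1/\delta)\sum_{\alpha=1}^p\mathbb E\,\langle\Pi_\alpha,\rho\rangle\le p+2\log K .$$

**Proof.** We use the entropy $S(\rho)=-\operatorname{tr}\rho\log\rho\in[0,\log K]$ and the relative entropy $D(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma)$. The latter is non-negative, jointly convex, and does not increase under measurements [19, Chapter 5].

Let $\rho_J$ be the conditional expectation of $\rho$ given the components in $J$. Set

$$I(J)=S(\rho_\emptyset)-\mathbb E\,S(\rho_J)=\mathbb E\,D(\rho_J\|\rho_\emptyset).$$

For $j\notin J$ define

$$\Delta(j,J):=I(J\cup\{j\})-I(J)=\mathbb E\,D(\rho_{J\cup\{j\}}\|\rho_J)\ge0 .$$

Let $J\subset J'$ and $j\notin J'$. By independence, averaging $(\rho_{J'\cup\{j\}},\rho_{J'})$ over the components in $J'\setminus J$ produces $(\rho_{J\cup\{j\}},\rho_J)$. Joint convexity gives $\Delta(j,J)\le\Delta(j,J')$. With $J_j=\{1,\ldots,j-1\}$ we conclude

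$$\sum_\alpha I(E_\alpha)=\sum_\alpha\sum_{j\in E_\alpha}\Delta(j,E_\alpha\cap J_j)\le2\sum_{j=1}^h\Delta(j,J_j)\le2\log K .$$

Now let $a=\mathbb E\langle\Pi_\alpha,\rho\rangle=\mathbb E\langle\Pi_\alpha,\rho_{E_\alpha}\rangle$ and $c=\mathbb E\langle\Pi_\alpha,\rho_\emptyset\rangle\le\delta$. We apply the measurement consisting of $\Pi_\alpha$ and its complement, and use convexity once more. This yields

$$I(E_\alpha)\ge a\log\frac ac+(1-a)\log\frac{1-a}{1-c}\ge a\log(1/\delta)-1 .$$

Summation over $\alpha$ finishes the proof. ■

**Proof of Theorem 4.** Choose the entries $\xi_{\alpha\beta}$, $\alpha\le\beta$, independently and uniformly. For $\alpha=1,\ldots,p$ stack the matrices $T(x,w_\alpha(\omega;\xi))$, $\omega\in\Omega$, into a $d|\Omega|\times r$ matrix $\Phi_\alpha(\xi)$. Let $\Pi_\alpha(\xi)$ be the orthogonal projection onto its range. It has rank at most $r$ and only depends on row $\alpha$ of $\xi$. Define

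$$\Psi=\sum_{\alpha=1}^p\Phi_\alpha R_\xi,\qquad\rho(\xi)=\Psi\Psi^*/\|\Psi\|^2 .$$

The blocks of $\Psi$ are $T(x,w_0)R_\xi$. By (7) and (11) we have $\|\Psi\|^2\ge|\Omega|p^2/2$ and $\|\Phi_\alpha R_\xi\|^2\le4|\Omega|$. Moreover, every diagonal $d\times d$ block of $\rho$ has trace at most $4/|\Omega|$.

The Cauchy–Schwarz inequality applied to $\|\Psi\|^2=\sum_\alpha\langle\Phi_\alpha R_\xi,\Pi_\alpha\Psi\rangle$ gives

$$\sum_\alpha\langle\Pi_\alpha,\rho\rangle=\frac{\sum_\alpha\|\Pi_\alpha\Psi\|^2}{\|\Psi\|^2}\ge\frac{\|\Psi\|^2}{\sum_\alpha\|\Phi_\alpha R_\xi\|^2}\ge\frac p8.\tag{13}$$

Since $T$ is linear in $w$, (12) implies $\Pi_\alpha(\gamma\xi)=D_\gamma\Pi_\alpha(\xi)D_\gamma$ with $D_\gamma=\operatorname{diag}(\chi_\gamma(\omega)I_d)$. The arrays $\xi$ and $\gamma\xi$ have the same distribution. Averaging over $\gamma$ and using (9) shows that $\mathbb E\,\Pi_\alpha$ is block-diagonal. Its trace is at most $r$, and hence

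$$\langle\mathbb E\,\Pi_\alpha,\mathbb E\,\rho\rangle\le\delta:=4r/|\Omega| .$$

If $\delta\ge1$ there is nothing left to prove. Otherwise (13) and Lemma 6, with $K=dMV\le2^p$, give $\frac p8\log(1/\delta)\le3p$. Thus $\delta\ge2^{-24}$, which is the claim. ■

## 4 Size of relaxations for the robust LMI problem

We can now prove the two bounds announced in the introduction. Recall that $G$ is any polytope with non-empty interior, $m$ defining inequalities and $V$ vertices.

**Theorem 7** *Let $\nu=(m+1)^2$, or $\nu=2m+1$ if $G$ is simple. Every relaxation $\mathcal R\subset\mathcal A_k$ of accuracy zero has an order $N$ with*

$$N+1\ \ge\ 2^{-26}\,V\left\lfloor\frac{k-1}{\nu\,\lceil2\log(kV)\rceil^2}\right\rfloor .$$

**Proof.** Let $p=\lceil2\log(kV)\rceil$ and $M=\lfloor(k-1)/(\nu p^2)\rfloor$. We may assume that $M\ge1$ and $N<kV$. Theorem 1(a) provides a basis of size $k-1\ge M\nu p^2$ with $d=r\le N+1\le kV$. After scaling, it represents every $F_\xi$ exactly. Since $dMV\le(kV)^2\le2^p$, Theorem 4 applies. ■

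**Theorem 8** *There is an absolute constant $C$ such that, if $k\ge Cm^8\log(m\kappa)$, every relaxation $\mathcal R\subset\mathcal A_k$ of accuracy $\epsilon\le(m\kappa)^{-C}$ has order $N\ge V$.*

**Proof.** Suppose that $N+1\le V$. Take $\nu=(m+1)^2$ and

$$M=2^{27},\quad p=40m,\quad\ell=M\nu p^2,\quad\Delta=10\ell p^2m^4\kappa,\quad\eta=\frac1{3m\kappa\sqrt{\ell\Delta}} .$$

The matrices and test vectors of Theorem 4 satisfy $0\preceq F_\xi\preceq\Delta I$ on $G$ and $\|w\|\le m\kappa\sqrt\ell$.

We have $V\le2^m$, $\ell=O(m^4)$ and $\log(1/\eta)=O(\log(m\kappa))$. The second condition in (2) therefore holds for $b=\lceil C_1m^4\log(m\kappa)\rceil$ with a large absolute constant $C_1$. Since $m\kappa\ge2$, the other two conditions hold if $C$ is large enough.

Apply Theorem 1(b) to $F_\xi/\Delta$ and multiply $R$ by $\sqrt\Delta$. On all test pairs, $\|T(x,w)R_\xi\|$ then differs by at most $\frac13$ from $(w^TF_\xi(x)w)^{1/2}\ge\sqrt2$. This implies (7). Furthermore $dMV=\ell rMV\le M^2\nu p^24^m\le2^p$. Theorem 4 gives $r\ge2V$, in contradiction to $r\le N+1\le V$. ■

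For the cube we have $m=2n$ and $\kappa=1$. The matrix cube problem [1] with $k\ge C'n^8\log(2n)$ thus requires order $2^n$ already at accuracy $(2n)^{-C}$, where $C'$ is another absolute constant. By the substitution in the introduction, computing worst-case norms to this relative accuracy requires order $2^n-1$. For the polytope of doubly stochastic $j\times j$ matrices we have $m=j^2$ and $\kappa=1$, and the bound of Theorem 8 is $j!$.

The proofs remain valid without change if $G$ is replaced by the convex hull of a subset of $X$, with $V$ the size of this subset and $m,\kappa,\nu$ as before. Both theorems hence hold for every polytope with vertices in $\{0,1\}^n$, with $m=2n$ and $\kappa=1$, however many facets it has.

Theorem 7 also holds for LMI representations of the dual cone, which consists of all $\sum_{x\in X}\operatorname{col}(1,x)\otimes Z_x$ with $Z_x\succeq0$. One only exchanges the roles of $A$ and $B$ in the duality step of Lemma 2. For a product of $j$ simplices with $q$ vertices each, this is the cone of real assemblages with a local hidden state model, whose standard description uses $q^j$ blocks [4].

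Let us show that the factor $m$ for simple polytopes cannot be removed, by a matrix version of the small lifts of regular polygons in [8]. Let $q\ge4$ be a power of two, and write an affine Hermitian matrix function on the plane as $F(\zeta)=F_0+F_1\zeta+F_1^*\bar\zeta$. It is positive semi-definite at the $q$-th roots of unity iff

$$2F(\zeta)-F'(\zeta^2)=\operatorname{col}(I,\zeta I,\zeta^2I)^*\,Z\,\operatorname{col}(I,\zeta I,\zeta^2I)\quad\text{for }|\zeta|=1$$

holds with some $Z\succeq0$ and some $F'$ of the same form that is positive semi-definite at the $(q/2)$-th roots of unity.

Sufficiency is clear. For necessity note that $F(\zeta)+F(-\zeta)=2F_0$ gives $0\preceq F(\zeta)\preceq2F_0$ at the $q$-th roots. In particular the ranges of $F_1$ and $F_1^*$ lie in that of $F_0$. With the pseudo-inverse $F_0^+$, the function

$$2F-FF_0^+F=F_0-(F-F_0)F_0^+(F-F_0)$$

is even in $\zeta$ and positive semi-definite at these roots, so it can serve as $F'(\zeta^2)$.

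Recursion yields an exact reformulation of order $O(k\log q)$ for the regular $q$-gon. A product of $j$ such polygons is simple with $m=jq$ and $V=q^j$. Enumerating the vertices of all but one factor gives order $O(kq^{j-1}\log q)$. For fixed $j$ and $k>\nu\lceil2\log(kV)\rceil^2$, this matches Theorem 7 up to logarithmic factors.

Finally, our bounds concern a single LMI into which the coefficients of $F$ enter affinely, as is needed when they are design variables. They cover the direct, the multiplier-based and the scalarized relaxations of [18] whenever these are set up in this way. They do not cover algorithms that adapt to one given $F$, and they leave open the optimal order for small $k$ or for an accuracy that does not shrink with $m$.
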